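\documentclass[aps,pre,preprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Percolation approach to dendritic computation: response and dynamic range of excitable trees}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We obtain rigorous bounds on the response to Poisson stimulus of an active dendritic tree, modeled as a three-state automaton with spikes of unit duration. Consider any tree of $N$ branchlets with bounded branching, whose stimulus and transmission probabilities are bounded away from one and whose recovery probabilities are bounded away from zero. We prove that the firing rate of the root, including all collisions and backpropagating spikes, agrees within a factor $O(\ln\ln N)$ with a percolation probability, and can therefore be estimated from a passive resistor network. On a Cayley tree with $G$ generations, branching number $k$ and coupling $p_\lambda<1$, we establish a transition at $p_\lambda=1/k$ in the limit $G\to\infty$. The dynamic range, measured between levels close enough to rest and to saturation, is $10\,G\log_{10}\max(1,kp_\lambda)+O(1)$~dB. We prove the same law with the usual 10\% and 90\% levels for the standard binary model at $p_\lambda=0.7$. If transmission and recovery are both deterministic, the response of large Cayley trees to a weak stimulus $h$ is asymptotic to $\ln k/[2\ln(1/h)]$, and the dynamic range is bounded in $G$.
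\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A central problem of dendritic computation is to predict the output of a neuron from the shape of its arbor and the input it receives~\cite{London05}. For passive dendrites this is done by cable theory, which turns the morphology into an electrical circuit~\cite{Koch}. Active dendrites are harder. Under distributed synaptic input, spikes are born throughout the tree, travel in both directions, fail at branch points and annihilate one another. Adding a spike can remove several others, so the comparison arguments that serve for percolation or the contact process do not apply directly.

Gollo, Kinouchi and Copelli~\cite{Gollo09} isolated this problem in a cellular automaton on a tree. Their simulations showed dynamic ranges above 50~dB, double-sigmoid response curves, and a \emph{screening resonance}, in which better transmission lowers the output. They proposed that enlarging the dynamic range is the main function of active dendrites, and predicted that larger trees have larger ranges.

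In Ref.~\cite{Gollo12} the same authors sought an analytical theory. On the binary tree, the single-site and two-site approximations predict self-sustained activity above couplings $1/3$ and $1/2$, although no finite tree can sustain it. Their excitable-wave approximation removes this defect and follows the simulations up to a coupling of about $0.8$. It is uncontrolled, however, and they left open the response of nearly deterministic waves on a tree, for which a scaling theory existed only on hypercubic lattices~\cite{Ohta05}.

Later studies treated random spike durations~\cite{Gollo13} and reconstructed morphologies~\cite{Kirch20} by simulation or mean-field methods. The closest rigorous results that we know concern deterministic excitable automata on trees without stimulus~\cite{Gravner18,Bello21}, and perfectly transmitted fronts on an unbranched dendrite~\cite{Fournier20}. They do not give the response of a driven tree.

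Here we determine that response, up to a doubly logarithmic factor, for every morphology with bounded branching whose elementary steps are uniformly noisy. The model is defined in Sec.~\ref{model}. In Sec.~\ref{bounds} we compare it with percolation (Theorem~\ref{main}), derive the critical behavior and dynamic range of the Cayley tree (Theorem~\ref{cayley}), and find the weak-stimulus law of the deterministic Cayley tree (Theorem~\ref{det}). Section~\ref{conclusions} discusses the consequences for dendrites and what remains open.

\section{An active dendritic tree of arbitrary shape}
\label{model}

Let $T$ be a finite tree with $N$ sites and root $o$, the branchlet adjacent to the soma. A site $x\ne o$ has mother $\bar x$. We write $|x|$ for the generation of $x$, and $T_x$ for the subtree formed by $x$ and its descendants.

At each integer time a site is quiescent (0), active (1) or refractory (2). We call it \emph{busy} if it is not quiescent. All sites are updated together, and all random choices are independent:
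\begin{itemize}
\item An active site becomes refractory.
\item A refractory site $x$ becomes quiescent with probability $\gamma_x$.
\item A quiescent site $x$ is excited by the stimulus with probability $q_x$, by each active daughter $y$ with probability $p_y$, and by an active mother with probability $b_x$. It becomes active if any of these attempts succeeds.
\end{itemize}
Our general hypothesis is that, for some $d\geq1$ and $0<\kappa<1$,
\begin{equation}
\label{hyp}
\text{each site has at most $d$ daughters},\qquad q_x,\,p_x,\,b_x\le 1-\kappa,\qquad \gamma_x\ge\kappa .
\end{equation}

The model of Refs.~\cite{Gollo09,Gollo12}, with unit spike duration ($p_\delta=1$ in their notation), is the \emph{Cayley tree} with $G$ generations. Its root has $k+1$ daughters and its other internal sites have $k\ge2$. The parameters are
\[
q_x=q\equiv 1-e^{-h},\qquad p_x=p\equiv p_\lambda,\qquad b_x=\beta p,\qquad \gamma_x=\gamma\equiv p_\gamma,
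\]
with $0\le\beta\le1$ and time step one. The standard choice is $k=2$, $\beta=1$, $\gamma=1/2$.

\subsection{Response and dynamic range}

A spike never returns along the bond by which it arrived. Hence a long enough period with no stimuli and with immediate recoveries brings the tree to rest from any state. When all $q_x<1$ and $\gamma_x>0$, there is therefore a unique stationary process, and it is a function of the past random choices. The \emph{response} $F$ is the stationary probability that the root is active. Balancing the flux through the refractory state gives
\begin{equation}
\label{busy}
\PP(x\text{ busy})=(1+1/\gamma_x)\,\PP(x\text{ active}).
\end{equation}

On the Cayley tree, $F(h)$ goes from $0$ to $F_{\max}=1/(2+1/\gamma)$. Since it is not known to be monotone, we define thresholds by first crossing:
\[
h_a=\inf\Big\{h: F(h)\ge \frac{a}{100}F_{\max}\Big\},\qquad
\Delta_a=10\log_{10}\frac{h_{100-a}}{h_a}\quad(0<a<50).
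\]
The customary dynamic range~\cite{Kinouchi06,Gollo09} is $\Delta_{10}$.

Below, $c$ and $C$ are positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\section{Percolation bounds}
\label{bounds}

\subsection{Dynamics in a moving frame}

Forward spikes advance one generation per time step, so it is natural to move with them. We call the state of $x$ at time $s-|x|$ its state in \emph{frame} $s$. It depends on the state of $x$ in frame $s-1$, on its daughters in frame $s$, and on its mother in frame $s-2$.

Attach to each site independent Bernoulli variables $\xi_x(s)$, $\phi_x(s)$, $\psi_x(s)$ and $\zeta_x(s)$, with means $q_x$, $p_x$, $b_x$ and $\gamma_x$. They decide, respectively, the stimulus at $x$, transmission from $x$ to $\bar x$, transmission from $\bar x$ to $x$, and recovery of $x$, each taking effect in frame $s$. Let $\FF_s$ be generated by the variables of frames up to $s$.

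We define, starting from the leaves, the event $W_x(s)$ that \emph{wave $s$ reaches $x$}. In frame $s$, site $x$ has an \emph{input} from the stimulus if $\xi_x(s)=1$, and from a daughter $y$ if $W_y(s)$ occurs and $\phi_y(s)=1$. The event $W_x(s)$ is that $x$ is quiescent in frame $s-1$ and has an input in frame $s$.

Site $x$ is active in frame $s$ exactly when
\begin{equation}
\label{rule}
\begin{gathered}
W_x(s)\text{ occurs, or}\\
x\text{ is quiescent in frame }s-1,\quad \bar x\text{ is active in frame }s-2,\quad \psi_x(s)=1.
\end{gathered}
\end{equation}
Indeed, a site quiescent in frame $s-1$ was not active in frame $s-2$. None of its daughters can then be excited backward in frame $s$, and Eq.~\eqref{rule} follows by induction from the leaves. In particular, $F=\PP(W_o(0))$.

Each wave is thus a percolation process on the sites left quiescent by earlier waves. The difficulty lies in the correlations of this environment.

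\subsection{Free-wave approximation}

Dropping the requirement of quiescence from these definitions gives \emph{free waves} and \emph{free inputs}. Free waves are independent bond percolations, as in the usual description of a single epidemic~\cite{Grassberger83}. The probability $M_x$ that a free wave reaches $x$ satisfies
\begin{equation}
\label{rec}
1-M_x=(1-q_x)\prod_{y:\,\bar y=x}(1-p_yM_y).
\end{equation}
Write $M=M_o$. Every input is a free input, so
\begin{equation}
\label{dom}
\PP(W_x(s)\mid\FF_{s-1})\le M_x\,\one\{x\text{ quiescent in frame }s-1\}.
\end{equation}
Together with Eq.~\eqref{busy}, this gives the second of the inequalities
\begin{equation}
\label{easy}
\frac{q_o}{1+(1+1/\gamma_o)q_o}\le F\le\frac{M}{1+(1+1/\gamma_o)M}.
\end{equation}
The first follows in the same way by counting only stimuli at the root.

One might expect the upper bound to be poor. When activity is dense, a constant fraction of the spikes is lost in every generation, and this loss compounds exponentially with depth. Our main result is that the output nevertheless stays close to $M$.

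Let $\pi_x$ be the product of the forward probabilities between $x$ and the root, with $\pi_o=1$. Assume $M>0$ and put
\begin{equation}
\label{S}
\chi=\sum_x q_x\pi_x,\qquad
S=\min\Big\{\frac{\chi}{M},\ \max_{x:\,M_x>0}\frac{M_x^2}{q_x}\Big\},
\end{equation}
where a ratio with $q_x=0$ is infinite. The quantity $\chi$ is the linear response, and $S$ measures how strongly the tree is saturated. Since $M\ge q_x\pi_x$ for every $x$, we always have $S\le N$.

\begin{theorem}
\label{main}
Under hypothesis~\eqref{hyp} there is $c>0$, depending only on $d$ and $\kappa$, such that
\begin{equation}
\label{mainbound}
\frac{c\,M}{\ln\ln(S+3)}\le F\le M .
\end{equation}
In particular, $F\ge cM/\ln\ln(N+3)$, and $F\asymp M$ whenever $S$ is bounded.
\end{theorem}

The theorem has an electrical form. Give the bond between $x$ and $\bar x$ the axial resistance $(1-p_x)/\pi_x$, and connect each site $x$ to ground through the leak resistance $(1-q_x)/(q_x\pi_x)$. Let $\mathcal R$ be the effective resistance from the root to ground. Regard each stimulus as a pendant bond, open with probability $q_x$. Lyons' theorem for independent percolation on trees~\cite{Lyons92} then states that
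\begin{equation}
\label{lyons}
\frac1{1+\mathcal R}\le M\le\frac2{1+\mathcal R}.
\end{equation}
To the accuracy of Eq.~\eqref{mainbound}, the active tree is thus described by the input resistance of a passive cable network of the same shape.

\subsection{Proof of the lower bound}

We observe the dynamics along one randomly chosen path from the root. A spike that appears behind a mostly quiescent stretch of this path is called a breakthrough. We first show that breakthroughs are rare if the root fires rarely. We then show that, without breakthroughs, the quiet part of the path grows geometrically in time. Soon the whole path is quiet, and a stimulus can get through.

In this subsection constants depend only on $d$ and $\kappa$. For a site $x$ with ancestral path $x_0=o,x_1,\dots,x_n=x$, define the length
\[
\ell_x=1+\sum_{g=0}^n M_{x_g},
\]
and set $\ell_{\bar o}=1$. A \emph{side input} is an input to $x_g$, $g<n$, that does not come from $x_{g+1}$.

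\subsubsection{Choice of the path}

Put $L=(2/\kappa)\ln[2e(S+1)]$.

\begin{lemma}
\label{paths}
There is a measure $\nu$ on the sites, of total mass at least $1/2$ and supported on $\{z:\ell_z\le L+2\}$, such that
\begin{equation}
\label{nu}
\nu(z)\le\frac{2q_z\pi_z}{M},\qquad
\nu(T_x)\le \frac{M_x\pi_x}{M}\,e^{1-\kappa\ell_x/2}
\end{equation}
for all sites $z$ and $x$.
\end{lemma}

\begin{proof}
Condition a free wave to reach the root. Starting there, choose uniformly one of the free inputs of the current site. Move to the corresponding daughter, or stop if the chosen input is the stimulus. Call the resulting path the \emph{carrier}.

Fix $x=x_n$. Let $H_g$ be the number of free side inputs at $x_g$, without conditioning, and let $\sigma_g=\PP(H_g\ge1)$. By independence of disjoint subtrees,
\[
\PP(\text{carrier visits }x)=\frac{M_x\pi_x}{M}\,\Theta_x,\qquad
\PP(\text{carrier ends at }x)\le\frac{q_x\pi_x}{M}\,\Theta_x,
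\]
where
\[
\Theta_x=\prod_{g<n}\EE\frac1{1+H_g}\le\exp\Big(-\frac12\sum_{g<n}\sigma_g\Big).
\]
A union bound gives $M_{x_g}\le\sigma_g+(1-\kappa)M_{x_{g+1}}$. Summing over $g<n$ yields
\[
\sum_{g<n}\sigma_g\ge\kappa(\ell_x-1)-M_x\ge\kappa\ell_x-2 .
\]
Hence $\Theta_x\le\min(1,e^{1-\kappa\ell_x/2})$.

Suppose first that $S=\chi/M$. The endpoint $z$ of the carrier satisfies $\EE\,e^{\kappa\ell_z/2}\le eS$. By Markov's inequality, $\ell_z\le L$ with probability at least $1/2$. Let $\nu$ be the law of $z$ restricted to this event.

Otherwise $M_x^2\le Sq_x$ for all $x$. Choose $U$ independently and uniformly in $[L,L+1]$. Cut the carrier at the first site with $\ell_x\ge U$, if there is one, and let $\nu$ be the law of the new endpoint. A cut at $z$ requires $\ell_z\ge L$ and $\ell_z-M_z<U\le\ell_z$. Its probability is therefore at most
\[
M_z\cdot\frac{M_z\pi_z}{M}\,e^{1-\kappa L/2}\le\frac{q_z\pi_z}{M}.
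\]
This gives the first bound in Eq.~\eqref{nu}. In both cases $\nu(T_x)$ is at most the probability that the carrier visits $x$, which gives the second.
\end{proof}

Let $Q_z(s)$ be the event that the path from $o$ to $z$ is \emph{clear} in frame $s$. This means that all its sites are quiescent in frame $s-1$, and that in frame $s$ it has no side input and $z$ has no input from a daughter. A path that is quiescent in both frames $s-1$ and $s$ is clear.

The event $Q_z(s)$ is independent of $\xi_z(s)$ and of the variables $\phi(s)$ along the path. If it occurs and all these variables equal one, then wave $s$ reaches the root, and $z$ is the only source from which it does so. These events are disjoint for different $z$. Consequently,
\begin{equation}
\label{clear}
\sum_z q_z\pi_z\,\PP(Q_z)\le F,\qquad\text{and so}\qquad
\sum_z\nu(z)\,\PP(Q_z)\le\frac{2F}{M}.
\end{equation}
We omit the frame when stationarity makes it irrelevant.

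\subsubsection{Breakthroughs}

Put $\tau=\kappa^{3d+1}/24$ and define $\eta\in(0,1)$ by $(\tau\kappa^3)^{-\eta}=e^{\kappa/8}$. Let $B_x(s)$ count the proper ancestors of $x$ that are busy in at least one of the frames $s-3,s-2,s-1$. A \emph{breakthrough} at $x$ is the event
\[
K_x(s)=\{\text{wave $s$ reaches $x$ but no proper ancestor of $x$, and }B_x(s)\le\eta\ell_{\bar x}\}.
\]

\begin{lemma}
\label{break}
We have $\displaystyle\sum_x\nu(T_x)\,\PP(K_x)\le\frac{4e}{\kappa}\,\frac FM$.
\end{lemma}

\begin{proof}
Fix $x=x_n$. Let $A_x$ be the event that wave $0$ reaches every site from $x$ to the root, with no side input on the way. We claim that
\begin{equation}
\label{compare}
\pi_x\,\PP(K_x)\le e^{\kappa\ell_x/4}\,\PP(A_x).
\end{equation}
This is trivial for $x=o$, so let $n\ge1$. The argument is of the finite-energy type familiar in percolation.

Condition on $\FF_{-3}$, and write $\PP'$ for the conditional law. A mother affects her daughters only after two frames. Thus, for any site $y$, the events $W_y(-2)$, $W_y(-1)$ and $W_y(0)$ are determined by $\FF_{-3}$ and the variables attached to $T_y$, other than $\phi_y$.

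Let $J_g$ indicate that $x_g$ has a side input in one of the frames $-2,-1,0$. It follows that under $\PP'$ the indicators $J_0,\dots,J_{n-1}$ and the event $W_x(0)$ are mutually independent. They are also independent of the variables $\phi_{x_{g+1}}$, $\psi_{x_g}$ and $\zeta_{x_g}$, $g<n$, in these frames. The numbers $\alpha_g=\PP'(J_g=1)$ satisfy
\begin{equation}
\label{alpha}
\alpha_g\le3M_{x_g},\qquad 1-\alpha_g\ge\kappa^{3d}.
\end{equation}
The first bound follows by comparison with free waves. For the second, set the stimulus and the at most $d-1$ lateral transmission variables to zero in all three frames.

Let $B^*$ be the number of proper ancestors of $x$ that are busy in frame $-3$. Suppose that $W_x(0)$ occurs, that all $J_g=0$, and that $\phi_{x_g}(0)=1$ for $1\le g\le n$. For each of the $B^*$ busy ancestors $x_g$, require also that $\zeta_{x_g}(-1)=1$ and, if $g+1<n$, that $\psi_{x_{g+1}}(-2)=\psi_{x_{g+1}}(-1)=0$.

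Then no proper ancestor is active in frames $-2$ or $-1$. There are no side inputs. Site $x$ is not active in these frames, since it is quiescent in frame $-1$. A backward excitation would need a mother that is busy in frame $-3$, and we have blocked those transmissions. All the ancestors are therefore quiescent in frame $-1$, and $A_x$ occurs. Hence
\begin{equation}
\label{force}
\PP'(A_x)\ge\kappa^{3B^*}\pi_x\,\PP'(W_x(0))\prod_{g<n}(1-\alpha_g).
\end{equation}

On $K_x(0)$, every ancestor with $J_g=1$ is counted by $B_x(0)$. An input in frame $-2$ or $-1$ makes its target busy in that frame, unless it was busy in the preceding one. An input in frame $0$ finds its target busy in frame $-1$, since wave $0$ reaches no proper ancestor. Thus both $B^*$ and $\sum_gJ_g$ are at most $\eta\ell_x$ on $K_x(0)$. Markov's inequality for $\tau^{\sum J_g}$ and Eq.~\eqref{alpha} give
\[
\PP'\Big(\sum_gJ_g\le\eta\ell_x\Big)
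\le\tau^{-\eta\ell_x}\prod_g(1-\alpha_g+\tau\alpha_g)
\le\tau^{-\eta\ell_x}e^{\kappa\ell_x/8}\prod_g(1-\alpha_g).
\]
Multiply by $\pi_x\PP'(W_x(0))\one\{B^*\le\eta\ell_x\}$, use Eq.~\eqref{force} and the definition of $\eta$, and take expectations. This proves Eq.~\eqref{compare}.

Equations~\eqref{nu} and~\eqref{compare} now yield
\[
\sum_x\nu(T_x)\PP(K_x)\le\frac eM\,\EE\sum_xM_xe^{-\kappa\ell_x/4}\one_{A_x}.
\]
The sites for which $A_x$ occurs lie on a single path from the root, since two diverging paths would supply side inputs to each other. As $M_x=\ell_x-\ell_{\bar x}$, the last sum is at most $\int_0^\infty e^{-\kappa\ell/4}d\ell=4/\kappa$. It vanishes unless $W_o(0)$ occurs, which proves the lemma.
\end{proof}

\subsubsection{Clearing of the path}

Put $r=44/(\eta\kappa^2)$ and $\rho=1-\kappa/4$.

\begin{lemma}
\label{clearing}
Fix a site $z$. Let $E_t$ be the event that no breakthrough occurs on the path from $o$ to $z$ in frames $1,\dots,t$. Then, for $t\geq1$,
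\[
\PP\big(E_t\setminus Q_z(t)\big)\le6\kappa^{-2}\,\ell_z^{\,r+1}\rho^{\,t-1}.
\]
\end{lemma}

\begin{proof}
Write the path as $x_0,\dots,x_n$, with $\ell_g=\ell_{x_g}$ and $\ell_{-1}=1$. Give $x_g$ the weight $w_g=\ell_g^{-r-1}$, which is nonincreasing in $g$. Comparison with an integral shows that
\begin{equation}
\label{tail}
\sum_{g\ge i}w_gM_{x_g}\le\frac{\ell_{i-1}^{-r}}{r}.
\end{equation}
Let $E_s$ be the sure event for $s\le0$, and define
\begin{align*}
u_s&=\EE\Big[\one_{E_s}\sum_gw_g\one\{x_g\text{ active in frame }s\}\Big],\\
v_s&=\EE\Big[\one_{E_s}\sum_gw_g\one\{x_g\text{ refractory in frame }s\}\Big].
\end{align*}

For $s\ge1$, let $i$ be the first index with $B_{x_i}(s)>\eta\ell_{i-1}$. It is $\FF_{s-1}$-measurable, and $i\ge1$. On $E_s$, the most proximal site of the path reached by wave $s$ is not a breakthrough, so its index is at least $i$. If $i$ does not exist, wave $s$ does not reach the path at all on $E_s$.

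By Eqs.~\eqref{dom} and~\eqref{tail}, the conditional mean weight of the sites $x_g$, $g\ge i$, reached by wave $s$ is at most
\[
\frac{\ell_{i-1}^{-r}}r\le\frac{w_{i-1}B_{x_i}(s)}{r\eta}
\le\frac1{r\eta}\sum_{j=1}^3\sum_gw_g\one\{x_g\text{ busy in frame }s-j\}.
\]
A backward spike moves to a site of no greater weight, and succeeds with probability at most $1-\kappa$. Since the events $E_s$ decrease, Eq.~\eqref{rule} and the recovery rule give
\begin{align}
u_s&\le(1-\kappa)u_{s-2}+\frac1{r\eta}\sum_{j=1}^3(u_{s-j}+v_{s-j}),\label{urec}\\
v_s&\le u_{s-1}+(1-\kappa)v_{s-1}.\label{vrec}
\end{align}

We claim that $u_s\le\rho^s/\kappa$ and $v_s\le2\rho^s/\kappa^2$ for all $s$. For $s\le0$ the two sequences are constant by stationarity. Equation~\eqref{tail} gives $u_0\le(1-\kappa)u_0+1/r$, and Eq.~\eqref{busy} gives $v_0\le u_0/\kappa$, so the claim holds there.

For $s\geq1$ we use induction. Since $(1-\kappa)\rho^{-2}\le1-\kappa/2$ and $9\rho^{-3}\le22$, Eqs.~\eqref{urec} and~\eqref{vrec} give
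\[
u_s\le\frac{\rho^s}{\kappa}\Big(1-\frac\kappa2+\frac{22}{r\eta\kappa}\Big)=\frac{\rho^s}\kappa,
\qquad
v_s\le\frac{2\rho^{s-1}}{\kappa^2}\Big(1-\frac\kappa2\Big)\le\frac{2\rho^s}{\kappa^2}.
\]

If $Q_z(t)$ fails, some site of the path is busy in frame $t-1$ or $t$, and its weight is at least $\ell_z^{-r-1}$. The probability in the lemma is thus at most $\ell_z^{r+1}(u_t+v_t+u_{t-1}+v_{t-1})$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bound follows from Eq.~\eqref{easy}. For the lower bound, choose $t\le C\ln(L+2)$ such that the bound of Lemma~\ref{clearing} is at most $1/2$ whenever $\ell_z\le L+2$. For every $z$ in the support of $\nu$, a union bound over breakthroughs gives
\[
\frac12\le\PP(Q_z)+t\sum_{x:\,z\in T_x}\PP(K_x).
\]
Summing against $\nu$ and using Eq.~\eqref{clear} and Lemma~\ref{break}, we obtain
\[
\frac14\le\Big(2+\frac{4et}{\kappa}\Big)\frac FM .
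\]
Since $\ln(L+2)\le C\ln\ln(S+3)$, the theorem follows.
\end{proof}

\subsection{The Cayley tree}

Let $F_g$ be the firing rate of a site in generation $g$, so that $F=F_0$. Let $\bar F=(G+1)^{-1}\sum_{g=0}^GF_g$ be the mean rate along a branch. Constants may now depend on $k$, $p$, $\gamma$ and $a$, but not on $G$, $h$ or $\beta$.

\begin{theorem}
\label{cayley}
Consider the Cayley tree with $0<p<1$, $0\le\beta\le1$ and $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] For small $h$, every limit point $F_\infty(h)$ of $F(h)$ as $G\to\infty$ satisfies
\[
F_\infty\asymp h\quad(kp<1),\qquad
F_\infty\asymp h^{1/2}\quad(kp=1),\qquad
F_\infty\ge\frac{c}{\ln\ln(1/h)}\quad(kp>1).
\]
\item[(b)] Let $G\to\infty$ and then $h\to0$. Every limit point of $\bar F$ lies between $c\,(kp-1)_+$ and $C\,(kp-1)_+$. These constants are uniform for $p$ bounded away from one.
\item[(c)] There is $a_0=a_0(k,p,\gamma)>0$ such that, for fixed $0<a\le a_0$ and $G\to\infty$,
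\begin{equation}
\label{law}
\Delta_a=10\,G\log_{10}\max(1,kp)+O(1).
\end{equation}
\item[(d)] For $k=2$, $\beta=1$, $\gamma=1/2$ and $p=0.7$, Eq.~\eqref{law} holds with $a=10$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $q\le1/2$, hypothesis~\eqref{hyp} holds with $d=k+1$ and $\kappa=\min(1-p,\gamma,1/2)$. Let $m$ be the solution in $(0,1)$ of
\[
1-m=(1-q)(1-pm)^k .
\]
Iterating Eq.~\eqref{rec} shows that $M_x\le m$ for $x\ne o$, that $M\le2m$, and that $\lim_{G\to\infty}M\ge m$. The equation for $m$ can be written as
\[
(1-kp)m+\big[(1-pm)^k-1+kpm\big]=q(1-pm)^k,
\]
where the bracket is comparable to $(pm)^2$. For small $q$ this gives $m\asymp q$ if $kp<1$, and $m\asymp\sqrt q$ if $kp=1$. If $kp>1$, then $m$ decreases to a limit comparable to $kp-1$ as $q\to0$.

(a) We have $S\le4m^2/q$. This is bounded when $kp\le1$, and is always at most $4/q$. Apply Theorem~\ref{main}.

(b) Equations~\eqref{rule} and~\eqref{dom} give $F_0\le 2m$ and $F_g\le2m+(1-\kappa)F_{g-1}$. Hence $F_g\le2m/\kappa$, which proves the upper bound.

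For the lower bound, apply Eq.~\eqref{force} to a leaf $x$. We have $\PP'(W_x(0))\ge\kappa^5q$: suppress stimulus and backward transmission in frames $-2$ and $-1$, force recovery in frame $-1$, and stimulate in frame $0$. Equation~\eqref{alpha} gives $1-\alpha_g\ge e^{-C\alpha_g}$. If $J_g=1$, then $x_g$ is busy in one of the frames $-3,\dots,0$. Thus $\EE\alpha_g\le CF_g$ and $\EE B^*\le C\sum_gF_g$, by Eq.~\eqref{busy}.

There are at least $k^G$ leaves, and their events $A_x$ are disjoint. Jensen's inequality therefore yields
\[
1\ge\kappa^5q\,(kp)^G\exp\Big(-C\sum_gF_g\Big).
\]
For each $0<q\le1/2$, it follows that $\liminf_{G\to\infty}\bar F\ge c\ln(kp)$. When $kp>1$, this is at least $c(kp-1)/k$.

(c) The lower bound in Eq.~\eqref{easy} gives $h_{100-a}\le C$. For $q\le1/2$ we have $M\le1-(1-p)^{k+1}/2$, so the upper bound there gives $F\le(1-c)F_{\max}$. Hence $h_{100-a}\asymp1$ for small $a$.

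If $kp\le1$, then $F\le C\sqrt q$ and $h_a\asymp1$ as well. If $kp>1$, then $F\le\chi\asymp q(kp)^G$, so $h_a\ge c(kp)^{-G}$. Now take $q=(kp)^{-G}/2$, and send a unit current evenly to ground through the leaves. Its dissipated power bounds the resistance:
\[
\mathcal R\le\sum_{g\ge1}(kp)^{-g}+2 .
\]
Equation~\eqref{lyons} gives $M\ge c$, and so $S\le\chi/M\le C$. By Theorem~\ref{main},
\begin{equation}
\label{onset}
F\ge c\qquad\text{at }q=(kp)^{-G}/2 .
\end{equation}
Thus $h_a\asymp(kp)^{-G}$ for small $a$, which proves Eq.~\eqref{law}.

(d) This requires explicit constants, which are obtained in Appendix~\ref{numbers}.
\end{proof}

Parts (a) and (b) give a meaning to the critical coupling $1/2$ of the two-site approximation for $k=2$. As stressed in Ref.~\cite{Gollo12}, every finite tree falls silent when $h\to0$. If the limit $G\to\infty$ is taken first, however, a transition does occur at exactly that coupling. It has the mean-field exponents, $1/2$ for the critical response and $1$ for the order parameter $\bar F$.

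The parameters in part (d) are those used to illustrate the dynamic range in Fig.~2 of Ref.~\cite{Gollo12}. Their asymptotic gain is $10\log_{10}1.4\simeq1.46$~dB per generation.

\subsection{The deterministic limit}

The slope in Eq.~\eqref{law} increases with $p$, which suggests that perfect transmission is best. With deterministic recovery and symmetric propagation, the slope instead drops to zero at $p=1$.

\begin{theorem}
\label{det}
Consider the Cayley tree with $p=\beta=\gamma=1$, and put $\Lambda=\log_k(1/q)$. For small $q$ and all $G\ge\Lambda$,
\begin{equation}
\label{loglaw}
2\Lambda-C\ln\Lambda\le\frac1F\le2\Lambda+6,
\end{equation}
where $C$ depends only on $k$. The left inequality holds for every $G$. For each $0<a<50$, the range $\Delta_a$ is bounded in $G$. For $k=2$, we have $\Delta_{10}\le81$~dB for all $G$.
\end{theorem}

\begin{proof}
Return to ordinary time and start from rest at time $0$. Let $t_n(x)$ be the time of the $n$th spike at $x$, with $t_0\equiv-2$. The ergodic theorem gives $t_n(o)/n\to1/F$ almost surely. Appendix~\ref{times} shows that
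\begin{equation}
\label{lpp}
t_n(x)=\min\big\{u+\dist(z,x):\ z\text{ is stimulated at time }u\ge t_{n-1}(z)+3\big\}.
\end{equation}

For the right inequality, let $j=\lceil\Lambda\rceil\le G$. Generations $0$ to $j$ have diameter $2j$ and contain at least $1/q$ sites. At each time they receive a stimulus with probability at least $1-1/e$. Select such stimuli $(z_i,u_i)$ successively, always taking the first with $u_i\ge u_{i-1}+2j+3$. Induction in Eq.~\eqref{lpp} gives $t_i(x)\le u_i+\dist(z_i,x)$. By the law of large numbers,
\[
1/F\le2j+3+1/(e-1)\le2\Lambda+6 .
\]

For the left inequality, iterate Eq.~\eqref{lpp}. It produces stimuli $(z_1,u_1),\dots,(z_n,u_n)$ with
\[
u_1\ge1,\qquad u_i\ge u_{i-1}+\dist(z_{i-1},z_i)+3,\qquad u_n\le t_n(o).
\]
Any prescribed chain of this kind is present with probability $q^n$.

Fix $0<\omega<k^{-1/2}$. A path from $z$ that takes $i$ steps toward the root and then $j$ steps away has at most $(k+1)k^{j-1}$ possible endpoints. Summing over $i,j\ge0$ gives
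\[
\sum_{z'}\omega^{\dist(z,z')}k^{-|z'|/2}\le\Gamma\,k^{-|z|/2},\qquad
\Gamma=\frac{k+1}{k\,(1-\omega\sqrt k)^2}.
\]
Summing over chains, we find
\[
\EE\,\omega^{t_n(o)}\le C'\Big(\frac{q\,\omega^3\,\Gamma}{1-\omega}\Big)^n,
\]
with $C'$ independent of $n$. Jensen's inequality gives $\EE\,\omega^{t_n(o)/n}\le(\EE\,\omega^{t_n(o)})^{1/n}$. Letting $n\to\infty$, we obtain for every $G$
\begin{equation}
\label{chain}
\omega^{1/F}\le\frac{q\,\omega^3\,\Gamma}{1-\omega}.
\end{equation}
The choice $\omega\sqrt k=1-1/\Lambda$ proves the left inequality in Eq.~\eqref{loglaw}.

Equation~\eqref{chain} bounds $h_a$ below uniformly in $G$, and Eq.~\eqref{easy} bounds $h_{100-a}$ above. For $k=2$, take $\omega=0.655$. Then $F\ge F_{\max}/10=1/30$ requires
\[
h\ge q\ge\tfrac23\,\omega^{27}(1-\omega)(1-\omega\sqrt2)^2>1.3\times10^{-8}.
\]
Equation~\eqref{easy} gives $h_{90}\le\ln4$, and so $\Delta_{10}\le81$~dB.
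\end{proof}

For large Cayley trees, the power laws of deterministic lattices~\cite{Ohta05} are thus replaced by $F\sim\ln k/[2\ln(1/h)]$.

Screening resonance now follows. Take $\beta=\gamma=1$, fix $1/k<p<1$, and set $q=(kp)^{-G}/2$. By Eq.~\eqref{onset}, the tree with coupling $p$ fires at a rate bounded away from zero. Under the same stimulus, the tree with coupling one fires at a rate $O(1/G)$. Perfecting the transmission therefore lowers the output by a factor at least of order $\ln N$. This also shows that Theorem~\ref{main} fails if perfect transmission is allowed.

\section{Conclusions}
\label{conclusions}

Under hypothesis~\eqref{hyp}, the response of an active tree is given by a single pass of the recursion~\eqref{rec}, up to a factor $C\ln\ln(N+3)$. This covers irregular morphologies, disordered couplings and nonuniform synaptic input. The probability $M$ increases with the tree, the stimuli and the forward couplings, and does not involve the backward ones. Within this class of models, neither pruning, nor weakening the couplings, nor any change in backpropagation can raise the output by more than that factor.

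For Cayley trees, the results make precise the prediction that larger arbors have larger dynamic ranges~\cite{Gollo09}. With the thresholds of Theorem~\ref{cayley}(c), the range grows linearly in $G$ when $1/k<p<1$ and stays bounded when $p\le1/k$. The slope does not depend on $\beta$, in line with the weak dependence seen in simulations~\cite{Gollo09}. For $\beta=\gamma=1$ the range is bounded again at $p=1$. In that model, occasional transmission failures are necessary for an unlimited gain from size.

Several questions remain. We do not know whether the factor $\ln\ln(S+3)$ is needed. For $1/k<p<1$, a weak-stimulus plateau bounded away from zero is therefore proved for the branch average $\bar F$, but only up to that factor for the root. The constant in Theorem~\ref{main} is far from optimal, so the excitable-wave approximation remains the better tool for fitting an individual curve. Finally, our proofs do not cover perfect transmission with random recovery, or spikes of random duration, for which activity can reverse direction~\cite{Gollo13}.

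\appendix

\section{Firing times of the deterministic tree}
\label{times}

Equation~\eqref{lpp} is a driven version of the monotone representation of Gravner, Lyu and Sivakoff~\cite{Gravner18}. For an unbranched dendrite, the related connection between annihilating fronts and longest increasing subsequences appears in Ref.~\cite{Fournier20}. We give a direct proof.

Take Eq.~\eqref{lpp} as the definition of $t_n$. The values of $t_n$ at neighboring sites differ by at most one. Applying this to $t_{n-1}$ gives $t_n(x)\ge t_{n-1}(x)+3$. Declare $x$ active at the times $t_n(x)$, $n\ge1$, refractory one step later, and quiescent otherwise. It remains to check the excitation rule.

Suppose that $x$ is quiescent at time $t-1\geq0$. Then $t_{n-1}(x)+3\le t\le t_n(x)$ for some $n\geq1$. A stimulus at $(x,t)$ is admissible in Eq.~\eqref{lpp}, and so forces $t_n(x)=t$. If a neighbor $y$ is active at time $t-1=t_j(y)$, then $j\ge n$, because $t_{n-1}(y)\le t_{n-1}(x)+1\le t-2$. Thus $t_n(x)\le t_n(y)+1\le t$, and again $x$ fires.

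Conversely, suppose that $t_n(x)=t$. Either the minimizing stimulus is at $(x,t)$, or the neighbor $y$ in its direction has $t_n(y)=t-1$. The declared states therefore obey the automaton.

\section{The dynamic range between 10\% and 90\%}
\label{numbers}

Here $k=2$, $\beta=1$, $\gamma=1/2$ and $p=0.7$, so $F_{\max}=1/4$. The bounds $h_{10}\ge c\,(1.4)^{-G}$ and $h_{90}\le C$ follow as in Theorem~\ref{cayley}(c). We prove the two reverse bounds. After an activation, a site stays busy for a total of $R$ frames, where $\PP(R=n)=2^{1-n}$ for $n\ge2$ and $\EE R=3$.

\subsection{The lower threshold}

Fix a path $x_0,\dots,x_n=z$ with $n\ge1$, and here count all free inputs at $z$ as side inputs too. Let $\sigma_g$ be the probability of a free side input at $x_g$ in a given frame. These events are independent over sites and frames. They are also independent of the variables $\phi,\psi,\zeta$ attached to the path.

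Every activation on the path descends from a free side input at some $x_g$, through a possibly empty run of either forward or backward transmissions starting at $x_g$. The two kinds of run cannot be combined, since a spike does not reverse direction.

For a potential input at $x_g$ in frame $-j$, read from the path variables the lengths $I$ and $I'$ of the available backward and forward runs. Read also the busy durations $R_i$ and $R'_i$ that would follow the corresponding activations. Continue with fictitious independent variables beyond the ends of the path. These variables are independent, with $\PP(I\ge i)=\PP(I'\ge i)=p^i$. The input can leave a site of the path busy in frame $-1$ only if $j\le D$, where
\[
D=\max\Big\{\max_{0\le i\le I}(2i+R_i),\ \max_{1\le i\le I'}R'_i\Big\}.
\]

For independent durations and an integer $l\ge0$, we have $\EE(R-R'-l)_+=\frac23\,2^{-l}$. Bounding the maximum by $2I+R_I$ plus the positive excesses of its other terms gives
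\[
\EE D\le\frac{2p}{1-p}+3+\frac23\,\frac{p/4}{1-p/4}+\frac23\,\frac{p}{1-p/4}<8.38 .
\]
At each site, the mean number of frames $-j$ with $1\le j\le D$ is $\EE D$. Condition on the path variables, and exclude free side inputs in these frames and in frame $0$. Jensen's inequality then yields
\[
\PP(Q_z)\ge\prod_{g=0}^n(1-\sigma_g)^{9.38}.
\]

Choose $q\asymp(1.4)^{-G}$ so that $\chi=0.07$. By symmetry and a union bound, each daughter of a site in generation $g$ supplies a free input with probability at most $(\chi/3)(1.4)^{-g}$. The root has two daughters off the path, each intermediate site has one, and $z$ has at most two. Since $2(1.4)^{-n}\le\sum_{g\ge n}(1.4)^{-g}$,
\[
\sum_g\sigma_g\le\frac\chi3\Big(2+\sum_{g\ge1}(1.4)^{-g}\Big)+(G+1)q=0.105+o(1).
\]
For large $G$, every $\sigma_g\le0.047$, and hence $-\ln(1-\sigma_g)\le1.025\,\sigma_g$. Equation~\eqref{clear} gives
\[
\liminf_{G\to\infty}F\ge0.07\,e^{-9.38\times1.025\times0.105}>0.0254>F_{\max}/10 .
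\]
Thus $h_{10}\le C\,(1.4)^{-G}$.

\subsection{The upper threshold}

We show that $F<0.9F_{\max}=0.225$ for all sufficiently small $q$, uniformly in $G$. As $q\to0$ we have $m\to40/49$, so we may assume that $M_y\le\theta\equiv0.82$ for all $y\ne o$.

Suppose that the root fires in frame $0$ and becomes quiescent in frame $R$. Condition on $\FF_1$. To study its next spike, we may let its three subtrees evolve as though it never fired again. They are then independent of one another and of $R$, and receive nothing from the root after frame $2$.

Let $y$ be a daughter of the root. Consider the mean of $\sum_{j\ge1}2^{-j}\one\{y\text{ active in frame }s+j\}$ for the isolated subtree $T_y$. Let $V_i$ be its maximum over the configurations in frame $s$ that have $y$ in state $i$. One step of the dynamics, with Eq.~\eqref{dom} and $V_0\le1$, gives
\[
V_1\le\tfrac12V_2,\qquad V_2\le\tfrac14(V_0+V_2),\qquad
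V_0\le\tfrac12\big[\theta(1+V_1)+(1-\theta)V_0\big].
\]
Hence $V_2\le V_0/3$, $V_1\le V_0/6$ and $V_0\le\theta/(1+5\theta/6)<0.488$.

Whatever its state in frame $1$, site $y$ is quiescent with probability at most $1/2$ in frame $2$, and at most $3/4$ in frame $3$. If $y$ is busy in frame $1$, this follows from the recovery rule. If it is quiescent, it holds because the root excites it in frame $2$ with probability $0.7$. Averaging over $R$, we obtain
\[
\PP(y\text{ active in frame }R+1)\le\tfrac23V_0<0.326,
\]
\[
\PP(y\text{ active in frame }R+2)\le\tfrac56V_0<0.407 .
\]

Let $P_j$ be the probability that no daughter transmits to the root in frames $R+1,\dots,R+j$. Given $R$, each daughter is active in frame $R+1$ with some probability $w\le\theta$, and $1-pw\ge(1-p\theta)^{w/\theta}$. Jensen's inequality gives
\[
P_1\ge(1-p\theta)^{3\times0.326/\theta}>0.361 .
\]
Each spike of a daughter fails with probability $0.3$, and a daughter fires at most once in three consecutive frames. Thus, using Jensen's inequality again for $P_2$,
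\[
P_2\ge0.3^{\,3(0.326+0.407)}>0.070,\qquad P_3\ge0.3^3=0.027 .
\]

The mean interspike interval of the root is $1/F$. Therefore
\[
\frac1F\ge\EE R+1+(1-q)^3(P_1+P_2+P_3)\ge4+0.458\,(1-q)^3 .
\]
For small $q$ this exceeds $1/0.225$. Hence $h_{90}\ge c$, which completes the proof of Theorem~\ref{cayley}(d).

\end{document}
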